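# Oracle-Optimal Design for Active Preference Learning with Unknown Judge Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The best way to spend a preference-annotation budget depends on how the available LLM judge deviates from human annotators. Each hypothesis about that deviation leads to a different design, and labels collected for one design can be useless for another. Du et al. (2026) showed that an error in the assumed deviation can reverse the ranking of designs, and left open how to learn the deviation and select comparisons jointly. We show that $M$ candidate strategies, each with its own acquisition rule, can be run for essentially the price of one. Our method, Audit-Guided Design (AGD), uses repeated annotation to locate the remaining error and lets all candidates share one stream of human labels. With $O(m)$ labels, it matches the best robust black-box learner with budget $m$, up to a factor of two and an additive $O(\log M\log^2 m/m)$. For stable one-step estimators, we obtain leading constant $1+\delta$ at the original budgets, with one further term for judge sampling. The benchmark is then the true risk of the best candidate, representation error included. These bounds are non-asymptotic and assume no model for the judge. Finally, we prove that the additive price is optimal up to $\log^2 m$, and that a polynomial loss is unavoidable without adaptivity, stability, or repeated annotation.

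## 1 Introduction

Reward models for language-model alignment are fitted to pairwise comparisons. Human comparisons are expensive, so they are selected actively and supplemented with labels from an LLM judge. Because the judge is biased, the right selection depends on where and how it departs from human preferences.

Du et al. (2026) solve this design problem when a representation of the judge's deviation is given. Their Nuisance-Adjusted Optimal Design (NAOD) minimizes the local asymptotic minimax policy risk. They also show that a representation learned from historical data adds a design-dependent error, which can make NAOD worse than a simpler rule. They leave the joint problem of learning the representation and selecting comparisons open.

The obstacle is general. Suppose we have $M$ candidate representations, each with its own design and estimator. In passive learning, all candidates use the same data, and choosing among them costs $O(\log M/m)$ in squared error. In active learning, each candidate needs its own data. Trying all of them, or sampling from the average of their designs, can multiply the label cost by $M$. Choosing first requires knowing which candidate is accurate, and this seems to require the labels that have not yet been bought.

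We show that the passive price is nevertheless attainable, up to logarithms. A candidate needs real labels only where the current estimate is wrong. Elsewhere, its labels can be imputed. Asking several annotators about the same comparison lets us sample comparisons roughly in proportion to the current squared error, at a cost that does not depend on dimension. We fit a mixture of the candidate designs to these comparisons. The mixture then dominates *every* candidate design, up to a constant, outside a set that carries little of the error. All candidates can therefore be simulated from shared labels, and repeating the simulation contracts the error.

We make three contributions.

- We combine $M$ arbitrary active learners at an additive cost logarithmic in $M$. The learners may be nonlinear and sequential, and only the comparator must be robust to small perturbations (Theorem 4.2).
- For stable one-step estimators, we select the representation and the human and judge designs with leading constant arbitrarily close to one. This recovers the NAOD risk constant without knowledge of the representation, whenever that risk dominates the remainder (Theorem 4.4 and Corollary 4.5).
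- We prove that the price is nearly optimal. Fixed designs, designs chosen from passive historical data, and procedures that never repeat a comparison all lose polynomial factors (Theorem 5.1).

## 2 Related Work

**Preference acquisition and biased judges.** Chaudhuri et al. (2015) and Zhao and Jun (2026) study adaptive acquisition within one given model. Du et al. (2026) add a given nuisance representation for the judge. Wang et al. (2026) adapt to an unknown human–machine discrepancy by aggregating a transferred estimator with a human-only estimator, using passively sampled comparisons. Zhang and Chaudhuri (2015) save strong labels in classification by learning where a weak labeler errs. Our benchmark is an oracle that chooses both the model and the data.

**Model selection with active sampling.** Sugiyama and Rubens (2008) describe the circular dependence between choosing a model and choosing its design. Existing responses include compound designs (Läuter, 1974), sequential tests with asymptotic guarantees (Biswas and Chaudhuri, 2002), and penalized selection with a sampling scheme for each model (Fermin and Ludeña, 2012). Baram et al. (2004) and Ali et al. (2014) give empirical methods. For bandits, black-box combination has overhead polynomial in $M$ (Agarwal et al., 2017). Kassraie et al. (2023) obtain logarithmic dependence for linear bandits under an eigenvalue condition. Sharp oracle inequalities for affine estimators (Leung and Barron, 2006; Dalalyan and Salmon, 2012) concern candidates computed from a common sample. We know of no earlier inequality with a logarithmic price for general candidates that collect different samples.

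**Tools from earlier work.** Our weight update is Soft-Bayes (Orseau et al., 2017). The number of repeated labels follows Levin's work-investment schedule (see Goldreich, 2017). Replaying a learner by rejection sampling is familiar from off-policy evaluation (Dudík et al., 2012). Corollary 4.3 uses importance weighting (Beygelzimer et al., 2009) and an offset-process argument (Liang et al., 2015). The new steps are the covering property in Lemma 4.1 and its use to simulate and score all candidates at once.

## 3 Problem Setting

**Human and judge feedback.** Let $\mathcal Z$ be a finite pool of comparisons with a known distribution $\nu$ of full support. A human query at $z$ returns $Y\sim\mathrm{Bernoulli}(p(z))$. A judge query returns $Y'\in[0,1]$ with mean $q(z)$. Every query gives a fresh independent label, including a repeated query. The functions $p,q:\mathcal Z\to[0,1]$ are unknown and arbitrary. We condition on all historical data.

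Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. A *design* is a probability density $\xi$ with respect to $\nu$, and $Z\sim\xi$ means that $Z$ has this density. For $M$ candidates and a human budget $m\ge32$, set

$$
\Delta=\frac{\log(2M)\,\log^2m}{m}.
$$

The constants $C,c>0$ are absolute unless stated otherwise, and may change from line to line.

**Performance metric.** Our general results bound $\mathbb E\|\widehat p-p\|^2$. This controls the policy loss of Du et al. (2026), as follows.

Let $\mathcal Z$ contain all ordered triples $z=(s,y,y')$ of a prompt and two of its responses. Let $X(z)=\phi(s,y)-\phi(s,y')\in\mathbb R^d$ and $p_\theta=\sigma(X^\top\theta)$, where $\sigma$ is the sigmoid. The induced policy is $\pi_\theta\propto\pi_{\rm ref}\exp(\phi^\top\theta/\tau)$. Its loss under the prompt distribution $\mu_e$ is

$$
D_F(\theta^\star,\theta)=\tau\,\mathbb E_{\mu_e}\mathrm{KL}(\pi_\theta\,\|\,\pi_{\theta^\star}).
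$$

This is the Bregman divergence of the regularized value $F$, whose Hessian is $\nabla^2F(\theta)=\tau^{-1}\mathbb E_{\mu_e}\mathrm{Cov}_{\pi_\theta}(\phi)$.

Fix a center $\theta_0$, and write $p_0=p_{\theta_0}$, $t_0=p_0(1-p_0)$ and $G_0=\nabla^2F(\theta_0)$. Let $\nu_0$ draw a prompt from $\mu_e$ and two independent responses from $\pi_{\theta_0}$. Choose $\nu\propto\nu_0/t_0^2$, and define $Jh=t_0X^\top h$. Since $G_0=\mathbb E_{\nu_0}[XX^\top]/(2\tau)$,

$$
\tfrac12h^\top G_0h=\lambda_0\|Jh\|^2,\qquad \lambda_0=\frac{\mathbb E_{\nu_0}[t_0^{-2}]}{4\tau}. \tag{1}
$$

**Proposition 3.1 (From preferences to policies).** *Suppose $p=p_{\theta^\star}$ with $\theta^\star\in\Theta_\eta=\{\theta:\max_z|X(z)^\top(\theta-\theta_0)|\le\eta\}$. Given $\widehat p$, let $\widetilde\theta$ minimize $\|p_\theta-\widehat p\|$ and let $\widehat\theta$ minimize $\|p_0+J(\theta-\theta_0)-\widehat p\|$, both over $\Theta_\eta$. Then*

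$$
\begin{aligned}
D_F(\theta^\star,\widetilde\theta)&\le4\lambda_0\exp(2\eta+\eta/\tau)\,\|\widehat p-p\|^2,\\
D_F(\theta^\star,\widehat\theta)&\le\lambda_0\exp(\eta/\tau)\,(\|\widehat p-p\|+\eta^2)^2 .
\end{aligned}
$$

The first bound transfers rates, and the second transfers leading constants. Both are proved in Appendix A.2.

**Candidate learners.** A *learner* with horizon $T$ announces a design $\xi_t$ at each step $t\le T$, as a function of its earlier observations. It then receives $Z_t\sim\xi_t$ and a human label $Y_t$. At the end it outputs a function $\widehat p:\mathcal Z\to[0,1]$. It may make any use of previously collected judge outputs.

A *perturbed run* replaces $p$ at step $t$ by a function $p_t:\mathcal Z\to[0,1]$. Formally, the observations are adapted to a filtration for which $\xi_t$ and $p_t$ are predictable. Given the past, $Z_t\sim\xi_t$ and $Y_t\mid Z_t\sim\mathrm{Bernoulli}(p_t(Z_t))$. A learner is *$(R,A)$-robust at $p$* with budget $m$ if every perturbed run with horizon $T\le m$ satisfies

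$$
\mathbb E\|\widehat p-p\|^2\le\frac mT\,R+\frac AT\sum_{t=1}^T\mathbb E\|p_t-p\|^2. \tag{2}
$$

Thus $R$ bounds the risk at the full budget, and $A$ bounds the amplification of errors in the label probabilities.

## 4 Audit-Guided Design

### 4.1 Locating the Residual Error

Fix a current estimate $f:\mathcal Z\to[0,1]$. Let $\ell=4\log m$ and $k=\lfloor\log_2(m/\ell)\rfloor\ge1$. An *audit trial* draws $Z\sim\nu$ and an independent count $L$ with

$$
\mathbb P(L=2^i)=\frac{2^{-i}}k\quad(1\le i\le k),\qquad L=0\text{ otherwise}.
$$

It requests $L$ human labels at $Z$. It *flags* $Z$ if $L>0$ and the mean label differs from $f(Z)$ by more than $\sqrt{\ell/L}$. A trial costs one label in expectation.

Suppose that designs $\xi_{1,t},\dots,\xi_{M,t}$ are announced before trial $t$. Fix $K\ge2$, start from weights $w_{j,1}=1/M$, and define

$$
\zeta_t=\sum_{j=1}^Mw_{j,t}\,\xi_{j,t},\qquad U_{j,t}=\{z:\xi_{j,t}(z)>K\zeta_t(z)\}.
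$$

The set $U_{j,t}$ is where the mixture fails to cover candidate $j$. If trial $t$ flags $Z$ and $\zeta_t(Z)>0$, update

$$
w_{j,t+1}=w_{j,t}\Big(1-\frac1K+\frac{\xi_{j,t}(Z)}{K\zeta_t(Z)}\Big). \tag{3}
$$

Otherwise the weights are unchanged.

**Lemma 4.1 (Simultaneous coverage of the residual).** *For any predictable designs and any $T\le m$,*

$$
\mathbb E\max_{j\le M}\frac1T\sum_{t=1}^T\big\|(p-f)\mathbf 1_{U_{j,t}}\big\|^2
\le\frac{768}K\|p-f\|^2+C\,\frac mT\,\Delta .
$$

Dominating $M$ designs everywhere can require $K=M$. The lemma shows that a constant $K$ suffices if each candidate may lose a small fraction of the residual error. Appendix B.1 contains the proof.

### 4.2 Sharing Labels among Arbitrary Learners

**Algorithm 1 (Audit-Guided Design).** The inputs are $M$ learners, a budget parameter $m$ and a bound $A\ge1$. Set $K=\lceil3100A\rceil$ and $f\equiv1/2$. For $i=\lceil\log_2m\rceil,\dots,1,0$, run the following epoch with $T=\lceil m/2^i\rceil$.

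1. Restart all learners with horizon $T$, and reset the weights.
2. For $t=1,\dots,T$:
   - Collect the designs $\xi_{j,t}$ and form $\zeta_t$.
   - Draw $\lceil K\log K\rceil$ comparisons from $\zeta_t$, with one human label each.
   - Give each learner one observation by the rejection-sampling rule of Lemma B.1, which imputes a label from $f$ when necessary.
   - Run an independent audit trial and apply (3).
3. Draw $T$ labeled comparisons from $\nu$. Replace $f$ by the exponential-weights aggregate of the $M$ outputs (Appendix A.1).

Return the final $f$ as $\widehat p$. If the audits would use more than $7m$ labels in total, stop and return $1/2$.

**Theorem 4.2 (Combining arbitrary active learners).** *Algorithm 1 uses at most $CA\log(2A)\,m$ human labels. If at least one of the $M$ learners is $(R,A)$-robust at $p$, then*

$$
\mathbb E\|\widehat p-p\|^2\le2R+CA\,\frac{\log(2M)\log^2m}{m}.
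$$

The algorithm needs neither $R$ nor the identity of the robust learner. Nothing is assumed about the other learners. The label count does not depend on $M$, and the remainder does not depend on dimension, pool size or overlap between designs. Running the algorithm with a smaller budget parameter gives risk $O_A(R+\Delta)$ from at most $m$ labels. The proof is in Appendix B.2.

As an example, suppose the judge's probabilities are available and may be wrong on an unknown subpopulation. Candidate $j$ names a nonempty set $\mathcal Z_j\subseteq\mathcal Z$ and a finite class $\mathcal F_j$ of $[0,1]$-valued functions that equal $q$ outside $\mathcal Z_j$.

**Corollary 4.3 (Unknown region of judge failure).** *With $Cm$ human labels, AGD achieves, for every $p$,*

$$
\mathbb E\|\widehat p-p\|^2\le C\min_{j\le M}\Big\{\min_{f\in\mathcal F_j}\|f-p\|^2+\frac{\nu(\mathcal Z_j)\log|\mathcal F_j|}m\Big\}+C\Delta .
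$$

The complexity of the correction is discounted by the mass of the affected region, although the region is unknown. Appendix B.3 proves this by showing that importance-weighted least squares over any such class is robust with $A=32$.

### 4.3 Design Selection with a Sharp Leading Constant

Competing designs often differ by a constant factor, which Theorem 4.2 does not resolve. We now remove that factor for one-step estimators. We also impose a judge budget $n\ge m$.

A *pipeline* $j$ draws $m$ independent human comparisons from $\xi_j$ and $n$ independent judge comparisons from $\xi'_j$. It outputs

$$
\widehat p_j=c_j+\frac1m\sum_{i=1}^m\frac{\psi_j(Z_i)}{\xi_j(Z_i)}\{Y_i-p_j(Z_i)\}
+\frac1n\sum_{i=1}^n\frac{\psi'_j(Z'_i)}{\xi'_j(Z'_i)}\{Y'_i-q_j(Z'_i)\}. \tag{4}
$$

Here $c_j$, $\psi_j(z)$ and $\psi'_j(z)$ are known elements of $L^2(\nu)$, and $p_j,q_j:\mathcal Z\to[0,1]$ are known centers. Define the operators

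$$
S_ju=\mathbb E_\nu[\psi_j(Z)u(Z)],\qquad S'_ju=\mathbb E_\nu[\psi'_j(Z)u(Z)].
$$

The pipeline is *$A$-stable* if $\|S_j\|_{\rm op}^2\le A$, $\|S'_j\|_{\rm op}^2\le A$, and for every $z$,

$$
\|\psi_j(z)\|^2\le Am\,\xi_j(z),\qquad\|\psi'_j(z)\|^2\le An\,\xi'_j(z),\qquad\min\{p_j(z),1-p_j(z)\}^2\ge1/A .
$$

These conditions can be checked without labels. They do not bound the design densities, and they do not require any pipeline to be correctly specified. Let

$$
R_j=\mathbb E\|\widehat p_j-p\|^2,\qquad D=\Big(\mathbb E_\nu\max_{j\le M}\|\psi'_j(Z)\|\Big)^2 .
$$

The risk $R_j$ is what pipeline $j$ would incur if it received both budgets in full. It includes the bias caused by a wrong representation.

**Theorem 4.4 (Sharp oracle inequality for design selection).** *For every $A\ge1$ and $\delta\in(0,1)$ there is $C=C(A,\delta)$ with the following property. Given $M$ pipelines that are $A$-stable and budgets $n\ge m\ge C\log^2(Mm)$, the procedure in Appendix C.1 uses at most $m$ human labels and $n$ judge labels. For every $p$ and $q$, its output satisfies*

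$$
\mathbb E\|\widehat p-p\|^2\le(1+\delta)\min_{j\le M}R_j+\frac{\delta D}n+C\,\frac{\log(2M)\log^2m}m .
$$

The procedure uses a small share of the budgets to run AGD and then to estimate all $M$ risks, up to a common shift. It spends the remainder on the selected pipeline.

The term $\delta D/n$ comes from sharing a judge sample during selection. It is zero when the judge has been run beforehand and its outputs are absorbed into the $c_j$. For a $d$-dimensional target, stability gives $\mathbb E_\nu\|\psi'_j\|^2\le Ad$. Hence $D=O(Ad)$, regardless of $M$, whenever each $\|\psi'_j\|^2$ is bounded by a constant multiple of its mean.

### 4.4 Policy Risk with an Unknown Representation

We return to the Bradley–Terry setting. Candidate $j$ consists of a deviation representation $W_j$, a nuisance center $a_j$, and designs $\xi_j,\xi'_j$, such as those recommended by NAOD. Put $q_j=\sigma(X^\top\theta_0+W_j^\top a_j)$. Define the column vectors $x_j=(X,W_j)$ and $x_c=(X,0)$, and assume that

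$$
I_j=m\,\mathbb E_{\xi_j}[t_0x_cx_c^\top]+n\,\mathbb E_{\xi'_j}[q_j(1-q_j)x_jx_j^\top]\succ0 .
$$

Let $P_\theta$ select the target coordinates. The joint one-step estimator from the frozen center is

$$
\widehat\theta_j=\theta_0+P_\theta I_j^{-1}\Big[\sum_{i=1}^mx_c(Z_i)\{Y_i-p_0(Z_i)\}+\sum_{i=1}^nx_j(Z'_i)\{Y'_i-q_j(Z'_i)\}\Big].
$$

The function $\widehat p_j=p_0+J(\widehat\theta_j-\theta_0)$ has the form (4), with $c_j=p_j=p_0$ and

$$
\psi_j=m\xi_jJP_\theta I_j^{-1}x_c,\qquad\psi'_j=n\xi'_jJP_\theta I_j^{-1}x_j .
$$

Its NAOD criterion and its true quadratic policy risk are

$$
\frac{\Phi_j}n=\frac12\operatorname{tr}(G_0P_\theta I_j^{-1}P_\theta^\top),\qquad
\mathcal L_j=\frac12\mathbb E\big[(\widehat\theta_j-\theta^\star)^\top G_0(\widehat\theta_j-\theta^\star)\big].
$$

**Corollary 4.5 (Joint selection of representation and design).** *Suppose these pipelines satisfy the conditions of Theorem 4.4, and $p=p_{\theta^\star}$ with $\theta^\star\in\Theta_\eta$. For an arbitrary judge, the estimator $\widehat\theta$ obtained from Theorem 4.4 and Proposition 3.1 satisfies*

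$$
\mathbb E D_F(\theta^\star,\widehat\theta)\le\exp(\eta/\tau)\Big\{(1+\delta)\min_j\mathcal L_j+\lambda_0\Big(\frac{\delta D}n+C\Delta+C\eta^4\Big)\Big\},
$$

*where $C=C(A,\delta)$. If $q=\sigma(X^\top\theta^\star+W_j^\top a^\star)$ for some $j$ and $a^\star$, with logits uniformly within $\eta$ of those of $q_j$, then*

$$
\mathcal L_j\le\exp(\eta)\,\Phi_j/n+\lambda_0A\eta^4 .
$$

Consider a sequence of problems with $A$ bounded, $\eta+\eta/\tau\to0$ and $\log^2(Mm)=o(m)$. Suppose $\lambda_0D/n=O(\min_j\mathcal L_j)$ and $\lambda_0(\Delta+\eta^4)=o(\min_j\mathcal L_j)$. Letting $\delta\to0$ slowly gives

$$
\mathbb E D_F(\theta^\star,\widehat\theta)\le(1+o(1))\min_j\mathcal L_j .
$$

The procedure therefore matches the NAOD constant of a correct representation without being told which one is correct. If representation error reverses the ranking of two designs, it matches the design that is actually better.

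This conclusion requires the effective dimension $m\min_j\mathcal L_j/\lambda_0$ to grow faster than $\log(2M)\log^2m$. In fixed dimension the remainder is not negligible.

## 5 Limits of Adaptation

In this section, procedures know the library and may use $m$ human labels and unlimited judge labels. Each part concerns a family of instances with $q\equiv1/2$. The guarantee for the best candidate holds at every instance, and the lower bound is on the worst-case risk over the family.

**Theorem 5.1 (Lower bounds).** *Let $m\ge32$.*

*(a) **The price.** For $2\le M\le2^m$, there are $M$ pipelines, all $4$-stable, with $\min_jR_j=0$, for which every procedure has risk at least $\lfloor\log_2M\rfloor/(128m)$.*

*(b) **Adaptivity.** For $2\le M\le\sqrt m$, there are $M$ pipelines, all $4$-stable, with $\min_jR_j\le1/(4m)$, for which every non-adaptive procedure has risk at least $M/(128m)$. Every procedure that first labels a fixed-size i.i.d. sample from $\nu$, and then chooses all remaining queries at once, has risk at least $\sqrt M/(384m)$.*

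*(c) **Stability.** For each integer $1\le r\le\sqrt m$, there are $8m$ pipelines, all $4r$-stable, with $\min_jR_j\le1/m$, for which every procedure has risk at least $r/(512m)$.*

*(d) **Repeated annotation.** There are $\lceil2\sqrt m\rceil$ learners, one of which is $(C\log m/m,\,32)$-robust, for which every procedure that never repeats a human query has risk at least $c/\sqrt m$.*

Part (a) is the classical aggregation lower bound (Tsybakov, 2003), which survives adaptive sampling. Part (c) shows that the remainder must grow at least linearly in $A$. On the instances of (b) and (d), AGD has risk $O(\log^3m/m)$, so the separations are polynomial in $m$. In particular, learning a representation from a passive human sample of comparable size and then optimizing a design can be polynomially suboptimal, however each stage is carried out. The proofs are in Appendix D.

## 6 Conclusion

Not knowing which of $M$ stable acquisition strategies suits a given judge costs only a logarithmic term on the human side. Repeated annotation is what makes this possible: it reveals where the remaining error lies before any model of that error has been fitted.

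Several questions remain open. The upper and lower bounds differ by $\log^2m$, the constants are large, and we have not shown that the judge term $\delta D/n$ is necessary. The computation is linear in $M$, so exponentially large libraries will need further structure.

# Appendix

## A Technical Foundations

### A.1 Standard Tools

**Aggregation.** Let $f_1,\dots,f_M:\mathcal Z\to[0,1]$ be fixed. Run exponential weights with squared loss and rate $1/2$ on $T$ labeled draws from $\nu$, and let $\bar f$ be the average of its $T$ predictors. The regret is at most $2\log M$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). By Jensen's inequality,

$$
\mathbb E\|\bar f-p\|^2\le\min_j\|f_j-p\|^2+\frac{2\log M}T. \tag{5}
$$

**Median of means.** Given $N$ i.i.d. real variables of variance at most $s^2$ and $1\le x\le cN$, the median-of-means estimator has error at most $Cs\sqrt{x/N}$ with probability at least $1-\exp(-x)$ (Lugosi and Mendelson, 2019).

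**Vector concentration.** Let $\Sigma$ be a sum of independent centered vectors in $L^2(\nu)$, each of norm at most $a$. Suppose $\mathbb E\langle u,\Sigma\rangle^2\le s^2\|u\|^2$ for all $u$. For fixed $u$ and $x\ge1$, with probability at least $1-3\exp(-x)$,

$$
|\langle u,\Sigma\rangle|\le C\|u\|(s\sqrt x+ax),\qquad\|\Sigma\|\le2\mathbb E\|\Sigma\|+C(s\sqrt x+ax). \tag{6}
$$

These are Bernstein's and Talagrand's inequalities (Klein and Rio, 2005).

### A.2 Proof of Proposition 3.1

For $\theta\in\Theta_\eta$, the function $\phi^\top(\theta-\theta_0)$ has oscillation at most $\eta$ at each prompt. Hence $\pi_\theta\le\exp(\eta/\tau)\pi_{\theta_0}$, and so $\nabla^2F(\theta)\preceq\exp(\eta/\tau)G_0$. Since $\Theta_\eta$ is convex, Taylor's formula and (1) give

$$
D_F(\theta^\star,\theta)\le\lambda_0\exp(\eta/\tau)\|J(\theta-\theta^\star)\|^2\qquad(\theta\in\Theta_\eta).
$$

The function $\log\sigma'$ is $1$-Lipschitz. Therefore

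$$
\|J(\widetilde\theta-\theta^\star)\|\le\exp(\eta)\|p_{\widetilde\theta}-p\|\le2\exp(\eta)\|\widehat p-p\|,
$$

which proves the first bound.

Since $|\sigma''|\le1/10$, we have pointwise

$$
|p-p_0-J(\theta^\star-\theta_0)|\le\eta^2/20. \tag{7}
$$

Projection onto a closed convex set is nonexpansive, so $\|J(\widehat\theta-\theta^\star)\|\le\|\widehat p-p\|+\eta^2$. This proves the second bound. ∎

## B Theory for Audit-Guided Design

Throughout this appendix, $e=p-f$ denotes the residual.

### B.1 Proof of Lemma 4.1

**Flag probabilities.** Let $g(z)$ be the probability that a trial at $z$ is flagged. The distribution of $L$ satisfies

$$
\mathbb P(L\ge x)\le\frac2{kx}\quad(x>0),\qquad\mathbb P(L\ge x)\ge\frac1{2kx}\quad(1\le x\le2^k).
$$

Given $L>0$, Hoeffding's inequality puts the mean label within $\frac12\sqrt{\ell/L}$ of $p(z)$, except with probability $2/m^2$. Outside this exception, a flag requires $L\ge\ell/(4e(z)^2)$, and a flag is certain if $L\ge4\ell/e(z)^2$.

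The first fact bounds $g$ from above. The second gives $g\ge e^2/(16k\ell)$ wherever $e^2\ge4\ell2^{-k}$. Since $2^k\ge m/(2\ell)$, we obtain pointwise

$$
g\le\frac{8e^2}{k\ell}+\frac2{m^2},\qquad e^2\le16k\ell\,g+\frac{8\ell^2}m. \tag{8}
$$

**Few flags are uncovered.** Let $N$ be the total number of flags. Let $N_j$ count the trials $t$ that flag a point of $U_{j,t}$. The update (3) keeps the weights positive with sum one. Every flag multiplies $w_j$ by at least $1-1/K$, and a flag in $U_{j,t}$ multiplies it by at least $2(1-1/K)$. Thus

$$
1\ge M^{-1}2^{N_j}(1-1/K)^N .
$$

Using $1-1/K\ge\exp(-2/K)$, we get $N_j\le\frac32\log M+3N/K$ for every $j$.

**From counts to residual error.** Let $\mu_{j,t}=\mathbb E_\nu[g\mathbf 1_{U_{j,t}}]$, which is the conditional probability that trial $t$ contributes to $N_j$. A Bernoulli variable $B$ with mean $\mu$ satisfies $\mathbb E\exp(\mu/2-B)\le1$. Iterating gives $\mathbb E\exp(\frac12\sum_t\mu_{j,t}-N_j)\le1$. Sum over $j$ and apply Jensen's inequality:

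$$
\mathbb E\max_j\sum_t\mu_{j,t}\le2\log M+2\,\mathbb E\max_jN_j\le5\log M+\frac{6T}K\,\mathbb E_\nu g .
$$

By (8), the quantity in the lemma is at most

$$
16k\ell\Big\{\frac{5\log M}T+\frac6K\Big(\frac{8\|e\|^2}{k\ell}+\frac2{m^2}\Big)\Big\}+\frac{8\ell^2}m .
$$

Since $k\le\ell$ and $T\le m$, the lemma follows. ∎

**Audit cost.** We have $\mathbb EL=1$ and $L\le2^k$, so $\mathbb E\exp(2^{-k}L)\le\exp(2^{1-k})$. For any fixed number $T$ of trials, Markov's inequality gives

$$
\mathbb P(\text{the trials use more than }2T+m\text{ labels})\le\exp(-m2^{-k})\le m^{-4}. \tag{9}
$$

### B.2 Proof of Theorem 4.2

**Lemma B.1 (Simulation from shared labels).** *Let $\xi,\zeta$ be designs and $U=\{\xi>K\zeta\}$. From $N=\lceil K\log K\rceil$ independent labeled draws from $\zeta$, one can generate $(Z,Y)$, without knowing $p$, such that $Z\sim\xi$ and*

$$
\mathbb P(Y=1\mid Z)=\widetilde p(Z),\qquad\widetilde p=p-e\,(\mathbf 1_U+K^{-1}\mathbf 1_{U^c}).
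$$

*Proof.* Put $a=\mathbb E_\nu[\xi\mathbf 1_{U^c}]$. Reject draws in $U$, and accept a draw $z\notin U$ with probability $\xi(z)/(K\zeta(z))$. Some draw is accepted with probability $s(a)=1-(1-a/K)^N$. The function $s$ is concave, with $s(0)=0$ and $s(1)\ge1-1/K$. Hence $s(a)\ge(1-1/K)a$.

If some draw is accepted, output the first one, with its label, with probability $(1-1/K)a/s(a)$. This produces a real observation with sub-probability density $(1-1/K)\xi\mathbf 1_{U^c}$.

In all other cases, draw $Z$ from the normalized remainder $\xi-(1-1/K)\xi\mathbf 1_{U^c}$, and draw $Y\sim\mathrm{Bernoulli}(f(Z))$. The two cases add up to the stated law. ∎

Let learner $j$ be $(R,A)$-robust, and first ignore the cap on audit labels. Fix an epoch and condition on its starting estimate $f$. By Lemma B.1, learner $j$ experiences a perturbed run with respect to the full history of the algorithm, and

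$$
\|p_t-p\|^2\le\|e\mathbf 1_{U_{j,t}}\|^2+K^{-2}\|e\|^2 .
$$

Let $I=\lceil\log_2m\rceil$. Let $\rho_i$ be the expected squared error after epoch $i$, with $\rho_{I+1}\le1$ for the initial estimate. In epoch $i$ we have $m/T\le2^i$. Combining (2), Lemma 4.1 and (5) gives

$$
\rho_i\le2^i(R+CA\Delta)+A\Big(\frac{768}K+\frac1{K^2}\Big)\rho_{i+1}\le2^i(R+CA\Delta)+\frac{\rho_{i+1}}4 .
$$

Therefore $\rho_0\le2(R+CA\Delta)+4^{-I-1}\le2R+CA\Delta$.

The horizons sum to at most $2m+I+1\le3m$. By (9), the cap is exceeded with probability at most $m^{-4}$, which adds at most $m^{-4}$ to the risk. The total number of labels is at most $3m(\lceil K\log K\rceil+1)+7m$. ∎

### B.3 Proof of Corollary 4.3

Fix $j$ and put $\alpha=\nu(\mathcal Z_j)$. Learner $j$ uses $\xi=\mathbf 1_{\mathcal Z_j}/\alpha$ and outputs

$$
\widehat f\in\arg\min_{f\in\mathcal F_j}\Big\{\|f\|^2-\frac{2\alpha}T\sum_{t=1}^Tf(Z_t)Y_t\Big\}.
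$$

Let $f^\circ$ be a best approximation to $p$ in $\mathcal F_j$. In a perturbed run, put $\bar p=T^{-1}\sum_tp_t$, and define

$$
\epsilon_t(u)=\alpha u(Z_t)Y_t-\langle u,p_t\rangle,\qquad
\Gamma=\max_{u\in\mathcal F_j-f^\circ}\Big\{\frac2T\sum_t\epsilon_t(u)-\frac{\|u\|^2}4\Big\}.
$$

For $u=\widehat f-f^\circ$, optimality gives

$$
\|u\|^2\le2\langle u,\bar p-f^\circ\rangle+\frac2T\sum_t\epsilon_t(u)\le\frac{\|u\|^2}2+4\|\bar p-f^\circ\|^2+\Gamma .
$$

Consequently,

$$
\|\widehat f-p\|^2\le34\|f^\circ-p\|^2+32\|\bar p-p\|^2+4\Gamma .
$$

Every $u\in\mathcal F_j-f^\circ$ vanishes outside $\mathcal Z_j$. Hence the $\epsilon_t(u)$ are martingale differences, bounded by $2\alpha$, with conditional variance at most $\alpha\|u\|^2$. Take $\lambda=1/(16\alpha)$ and use $\exp(y)\le1+y+y^2$ for $|y|\le1$. This gives

$$
\mathbb E\exp\Big(\lambda\sum_t\big\{2\epsilon_t(u)-\|u\|^2/4\big\}\Big)\le1,
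$$

so $\mathbb E\Gamma\le16\alpha\log|\mathcal F_j|/T$. Also, $\|\bar p-p\|^2\le T^{-1}\sum_t\|p_t-p\|^2$. The learner is therefore $(R,32)$-robust with

$$
R=34\|f^\circ-p\|^2+\frac{64\,\alpha\log|\mathcal F_j|}m. \tag{10}
$$

Theorem 4.2 completes the proof. ∎

## C Sharp Design Selection

### C.1 Proof of Theorem 4.4

In this appendix, constants may depend on $A$ and $\delta$, and on nothing else. Assume $\delta\le1/2$ and put $\Lambda=\log(Mm)$, so that $\Lambda/m\le C\Delta$. The adjoint of $S_j$ is given by $(S_j^*u)(z)=\langle u,\psi_j(z)\rangle$, and likewise for $S'_j$.

**Bias and variance.** Define

$$
\beta_j=c_j+S_j(p-p_j)+S'_j(q-q_j)-p,\qquad B_j=\|\beta_j\|^2 .
$$

With $Z\sim\nu$ and the convention $0/0=0$, define

$$
V_j=\mathbb E\frac{\|\psi_j(Z)\|^2\{Y-p_j(Z)\}^2}{m\,\xi_j(Z)}+\mathbb E\frac{\|\psi'_j(Z)\|^2\{Y'-q_j(Z)\}^2}{n\,\xi'_j(Z)}. \tag{11}
$$

Then

$$
R_j=B_j+V_j-\frac{\|S_j(p-p_j)\|^2}m-\frac{\|S'_j(q-q_j)\|^2}n\ge B_j+V_j-\frac{2A}m .
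$$

It thus suffices to compete with $R^\circ=\min_j(B_j+V_j)$. If the averages in (4) are taken over at least $(1-\delta)m$ and $(1-\delta)n$ observations, the risk is at most $(B_j+V_j)/(1-\delta)$.

Let $s_j=\mathbb E_\nu\|\psi_j\|$. Stability gives $\{Y-p_j(Z)\}^2\ge1/A$. By Cauchy–Schwarz,

$$
s_j^2\le\mathbb E_\nu\big[\|\psi_j\|^2/\xi_j\big]\le AmV_j. \tag{12}
$$

Define the judge design $\omega=\frac12(1+\max_j\|\psi'_j\|/\sqrt D)$, with $\omega=1$ if $D=0$. Then $\omega\ge1/2$ and $\|\psi'_j\|/\omega\le2\sqrt D$.

Set $b=\lfloor\delta m/C_1\rfloor$ and $b'=\lfloor\delta n/C_1\rfloor$. Choose $C_1=C_1(A)$ so that Steps 1–3 use at most $\delta m$ human labels and $\delta n$ judge labels. The assumption on $m$ ensures $b'\ge b\ge32$, $b\ge cm$ and $b'\ge cn$.

**Step 1: a pilot estimate.** Draw $b'$ judge observations from $\omega$. Let $h_j$ be the sample mean of $\psi'_j(Z')\{Y'-q_j(Z')\}/\omega(Z')$. Then $\mathbb Eh_j=S'_j(q-q_j)$ and $\mathbb E\|h_j-\mathbb Eh_j\|^2\le4D/b'$.

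Condition on this sample. Let learner $j$ draw from $\xi_j$ and output (4), with the human average taken over its horizon and the judge average replaced by $h_j$. Clip the output to $[0,1]$. In a perturbed run, its error before clipping is

$$
\beta_j+(h_j-\mathbb Eh_j)+S_j(\bar p-p)+\text{an average of martingale differences}.
$$

By (12), the last term has mean squared norm at most $AmV_j/T$. The learner is therefore $(R,4A)$-robust with budget $b$, where

$$
R=4\big(B_j+\|h_j-\mathbb Eh_j\|^2+AmV_j/b\big).
$$

Run Algorithm 1 with budget parameter $b$, and call its output $f$. Put $e=p-f$ and $\rho=\|e\|^2$. Applying Theorem 4.2 and averaging over the judge sample gives

$$
\mathbb E\rho\le C_2(R^\circ+D/n+\Delta),\qquad C_2=C_2(A,\delta)\ge1. \tag{13}
$$

Now fix $\gamma=\delta/(10C_2)$ and $K=\lceil6144A/\gamma^2\rceil$.

**Step 2: one design for all pipelines.** Run $b$ audit trials for $f$, with budget parameter $b$ and this $K$. Use the fixed designs $\xi_j^\circ=\|\psi_j\|/s_j$, with $\xi^\circ_j=1$ if $s_j=0$. If more than $3b$ labels would be needed, stop and output $1/2$. By (9), this changes the risk by at most $b^{-4}$, so we ignore the cap below. Set

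$$
\bar\zeta=\frac1b\sum_{t=1}^b\zeta_t,\qquad\zeta=\frac{1+\bar\zeta}2,\qquad U_j=\{\xi_j^\circ>4K\zeta\},\qquad\mathcal E=\max_j\|e\mathbf 1_{U_j}\|^2 .
$$

At each $z$, at least half of the indices $t$ satisfy $\zeta_t(z)\le2\bar\zeta(z)$. Every $z\in U_j$ thus lies in at least half of the sets $U_{j,t}$. Lemma 4.1 gives

$$
\mathbb E\,\mathcal E\le\frac{1536}K\,\mathbb E\rho+C\Delta. \tag{14}
$$

Condition on Steps 1 and 2. Let $u_j=c_j+S_j(f-p_j)-f$, which is known, and define

$$
v_j=u_j+S_j(e\mathbf 1_{U_j^c})+S'_j(q-q_j),\qquad\widetilde B_j=\|v_j-e\|^2 .
$$

Since $\beta_j=v_j-e+S_j(e\mathbf 1_{U_j})$, Young's inequality gives

$$
|\widetilde B_j-B_j|\le\gamma B_j+2A\mathcal E/\gamma. \tag{15}
$$

Moreover, $\widetilde B_j-\rho=\langle v_j,v_j-2e\rangle$. The unknown $\rho$ is common to all pipelines, so it need not be estimated.

**Step 3: scoring.** Draw $b$ human observations from $\zeta$ and $b'$ judge observations from $\omega$. Form the unbiased estimates

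$$
\widehat v_j=u_j+\frac1b\sum_i\frac{\psi_j(Z_i)\mathbf 1_{U_j^c}(Z_i)}{\zeta(Z_i)}\{Y_i-f(Z_i)\}+\frac1{b'}\sum_i\frac{\psi'_j(Z'_i)}{\omega(Z'_i)}\{Y'_i-q_j(Z'_i)\}.
$$

Put $Q_j=\widetilde B_j+\rho+V_j+D/n$. Both $\|v_j\|$ and $\|v_j-2e\|$ are at most $2\sqrt{Q_j}$.

Outside $U_j$ we have $\|\psi_j\|/\zeta\le4Ks_j$. By (12), each centered summand of $\widehat v_j-v_j$ has norm at most

$$
\max\{8Ks_j/b,\ 4\sqrt D/b'\}\le C\sqrt{Q_j/m}.
$$

Similarly, $\mathbb E\|\widehat v_j-v_j\|^2\le16K^2s_j^2/b+4D/b'\le CQ_j$. Since $\zeta,\omega\ge1/2$, every $u$ satisfies

$$
\mathbb E\langle u,\widehat v_j-v_j\rangle^2\le\frac{2\|S_j^*u\|^2}b+\frac{2\|S_j'^*u\|^2}{b'}\le\frac{C\|u\|^2}m .
$$

Apply (6) with $x=2\Lambda$, and use $\Lambda^2\le m$. Except with probability $3(Mm)^{-2}$,

$$
\begin{aligned}
|\langle\widehat v_j-v_j,\,v_j-2e\rangle|&\le C\big(\sqrt{Q_j\Lambda/m}+Q_j\Lambda/\sqrt m\big),\\
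\|\widehat v_j\|&\le C\big(\sqrt{Q_j}+\sqrt{\Lambda/m}\big).
\end{aligned} \tag{16}
$$

Next draw $b$ human and $b'$ judge observations from $\nu$. We have

$$
\langle\widehat v_j,v_j-2e\rangle=\langle\widehat v_j,u_j\rangle+\langle\mathbf 1_{U_j^c}S_j^*\widehat v_j-2\widehat v_j,\ p-f\rangle+\langle S_j'^*\widehat v_j,\ q-q_j\rangle .
$$

The first term is known. Given $\widehat v_j$, each other term is the mean of a known function of $Z$ multiplied by $Y-f(Z)$ or $Y'-q_j(Z)$. These statistics have variance at most $C\|\widehat v_j\|^2$. Median of means with $x=2\Lambda$ yields an estimate $\widehat H_j$ of the sum, with error at most $C\|\widehat v_j\|\sqrt{\Lambda/m}$.

The two integrands in (11) lie in $[0,A]$, so each has variance at most $AV_j$. Median of means on the same sample yields $\widehat V_j$, with error at most $C\sqrt{V_j\Lambda/m}$.

Combine these bounds with (16) and take a union bound. With probability at least $1-C/m$, simultaneously for all $j$,

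$$
|\widehat H_j-(\widetilde B_j-\rho)|+|\widehat V_j-V_j|
\le C\Big(\sqrt{\frac{Q_j\Lambda}m}+\frac\Lambda m+\frac{Q_j\Lambda}{\sqrt m}\Big)
\le\gamma Q_j+C\Delta .
$$

The last step uses Young's inequality and $m\ge C\Lambda^2$. On this event, (15) gives

$$
|\widehat H_j+\widehat V_j+\rho-(B_j+V_j)|\le3\gamma(B_j+V_j)+\Xi, \tag{17}
$$

where $\Xi=\gamma\rho+\gamma D/n+4A\mathcal E/\gamma+C\Delta$ does not depend on $j$.

**Step 4: selection.** Let $\widehat\jmath$ minimize $\widehat H_j+\widehat V_j$. Run pipeline $\widehat\jmath$ on fresh data with the remaining budgets, and clip its output to $[0,1]$. On the event (17), since $\gamma\le\delta/10$,

$$
B_{\widehat\jmath}+V_{\widehat\jmath}\le\frac{(1+3\gamma)R^\circ+2\Xi}{1-3\gamma}\le(1+\delta)R^\circ+3\Xi .
$$

By (13), (14) and the choices of $\gamma$ and $K$,

$$
\mathbb E\,\Xi\le2\gamma\,\mathbb E\rho+\frac{\gamma D}n+C\Delta\le\frac\delta3\Big(R^\circ+\frac Dn\Big)+C\Delta .
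$$

Off the event, the loss is at most one. Hence

$$
\mathbb E\|\widehat p-p\|^2\le\frac{(1+2\delta)R^\circ+\delta D/n+C\Delta}{1-\delta}+\frac Cm\le(1+6\delta)R^\circ+\frac{2\delta D}n+C\Delta .
$$

Replacing $\delta$ by $\delta/6$ proves the theorem. ∎

### C.2 Proof of Corollary 4.5

By (7), $\|\widehat p_j-p\|\le\|J(\widehat\theta_j-\theta^\star)\|+\eta^2$. Use (1) and the inequality $(x+\eta^2)^2\le(1+\delta)x^2+2\eta^4/\delta$ to obtain

$$
\lambda_0R_j\le(1+\delta)\mathcal L_j+2\lambda_0\eta^4/\delta .
$$

Insert this into Theorem 4.4, and apply the second bound of Proposition 3.1 with the same inequality. Rescaling $\delta$ gives the first claim.

For the second claim, expand $p$ around $p_0$ and $q$ around $q_j$ to first order in the logits. As in (7), the remainders $r,r'$ are bounded by $\eta^2/20$. The linear terms contribute exactly $I_j(\theta^\star-\theta_0,\,a^\star-a_j)$ to the expected score. Thus

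$$
J(\mathbb E\widehat\theta_j-\theta^\star)=S_jr+S'_jr',
$$

which has squared norm at most $A\eta^4$.

For the variance, the Lipschitz property of $\log\sigma'$ gives

$$
\mathbb E[(Y-p_0)^2\mid Z]\le t_0+|p-p_0|\le t_0\exp(\eta).
$$

The same argument applies to the judge, since $Y'^2\le Y'$. The score covariance is therefore at most $\exp(\eta)I_j$, and the variance contributes at most $\exp(\eta)\Phi_j/n$ to $\mathcal L_j$. ∎

## D Proof of Theorem 5.1

All four constructions have $p\in[1/4,3/4]$. They are therefore Bradley–Terry models with one coordinate per comparison. We use the following form of Assouad's lemma.

**Lemma D.1.** *Let $s$ be uniform on $\{\pm1\}^r$ and $0<a\le1/4$. Suppose $p(z_i)=1/2+as_i$ for $i\le r$, and all other label probabilities do not depend on $s$. Let $\bar N$ be the expected number of queries to $z_1,\dots,z_r$ made by a possibly adaptive procedure. If $a^2\bar N\le r/32$, the expected fraction of indices with $|\widehat p(z_i)-p(z_i)|\ge a$ is at least $1/4$.*

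*Proof.* The KL divergence between $\mathrm{Bernoulli}(1/2+a)$ and $\mathrm{Bernoulli}(1/2-a)$ is at most $16a^2$. By the chain rule, flipping $s_i$ changes the transcript law by at most $16a^2\mathbb E_sN_i$ in KL divergence, where $N_i$ counts the queries to $z_i$. Average over $s$ and $i$. By Pinsker's and Jensen's inequalities, the mean total variation distance is at most $\sqrt{8a^2\bar N/r}\le1/2$. The sign of $\widehat p(z_i)-1/2$ is thus wrong with average probability at least $1/4$. ∎

**Part (a).** Take $r=\lfloor\log_2M\rfloor$ equally weighted comparisons and $a^2=r/(32m)$. Let the pipelines output the $2^r$ functions $1/2+as$, with repetitions if necessary, using $\psi_j=\psi'_j=0$ and $p_j=1/2$. One of them has zero risk. Lemma D.1 gives the lower bound $a^2/4$.

**Part (b).** Take $M$ blocks of $M$ comparisons, with $\nu$ uniform. Let $p=1/2+as$ on one block $j^\star$, and $p=1/2$ elsewhere. Pipeline $j$ samples uniformly from block $j$. It has $c_j=p_j=1/2$ and $\psi'_j=0$. Set $\psi_j(z)=\mathbf 1_{\{z\}}/\nu(z)$ on block $j$, and zero elsewhere.

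The operator $S_j$ is restriction to block $j$, and $\|\psi_j\|^2=M^2\le m\xi_j$ on that block. The pipelines are therefore $4$-stable, and $R_{j^\star}\le V_{j^\star}=1/(4m)$.

For a non-adaptive procedure, choose $j^\star$ with at most $m/M$ expected queries. Lemma D.1 with $a^2=M^2/(32m)$ gives risk at least $a^2/(4M)=M/(128m)$.

For a two-stage procedure, let $N_j$ count the second-stage queries to block $j$. Let $P_0$ be the first-stage law when $p\equiv1/2$. Since $\sum_jN_j^2\le m^2$, some $j^\star$ has $\mathbb E_0N_{j^\star}^2\le m^2/M$.

Set $a^2=M^{3/2}/(96m)$. Let $P$ be the first-stage law for this $j^\star$, averaged over $s$. With $m_1\le m$ first-stage observations and independent sign vectors $s,s'$,

$$
\mathbb E_0\Big(\frac{dP}{dP_0}\Big)^2=\mathbb E\Big(1+\frac{4a^2s^\top s'}{M^2}\Big)^{m_1}\le\exp\Big(\frac{8m^2a^4}{M^3}\Big)\le4 .
$$

By Cauchy–Schwarz, $\mathbb E_PN_{j^\star}\le2m/\sqrt M$. Including the first stage, $\bar N\le3m/\sqrt M$, so $a^2\bar N\le M/32$. Lemma D.1 gives risk at least $a^2/(4M)=\sqrt M/(384m)$.

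**Part (c).** Let $M=8m$ and $a^2=r/(32m)$. Take main comparisons $z_1,\dots,z_r$, each of mass $1/(2r)$. For each $j\le M$, take an auxiliary block $z_{j1},\dots,z_{jr}$, each of mass $1/(2Mr)$. Set

$$
p(z_i)=\tfrac12+as_i,\qquad p(z_{j^\star i})=\tfrac12+\tfrac14s_i,\qquad p=\tfrac12\text{ elsewhere}.
$$

Pipeline $j$ samples uniformly from auxiliary block $j$, with $c_j=p_j=1/2$ and $\psi'_j=0$. Set $\psi_j(z_{ji})=4a\mathbf 1_{\{z_i\}}/\nu(z_{ji})$, and zero elsewhere. Then $\|S_j\|_{\rm op}^2=16a^2M=4r$, and $\|\psi_j\|^2/(m\xi_j)=4r^2/m\le4$ on the block. The pipelines are thus $4r$-stable. Pipeline $j^\star$ is unbiased on the main comparisons, and

$$
R_{j^\star}\le\frac1{32M}+\frac{r^2}{16m^2}\le\frac1m .
$$

Run any procedure in the reference model where $s$ is uniform and all auxiliary probabilities equal $1/2$. Some block $j^\star$ is queried with probability at most $m/M=1/8$. Couple this run with the true model for that $j^\star$, so that the transcripts agree until the block is queried.

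Lemma D.1 applies in the reference model. In the true model, the expected fraction of main comparisons with error at least $a$ is therefore at least $1/4-1/8$. The risk is at least $a^2/16=r/(512m)$.

**Part (d).** Let $M=\lceil2\sqrt m\rceil$, and let $\mathbb F$ be a field of characteristic two with $m^3\le|\mathbb F|<2m^3$. Take $M$ blocks, each a copy of $\mathbb F$, with $\nu$ uniform. Fix a map $\chi:\mathbb F\to\{\pm1\}$ that takes each value equally often.

Let $\mathcal F_j$ consist of the functions equal to $1/2+\chi(h(z))/4$ on block $j$ and to $1/2$ elsewhere, where $h$ is a polynomial of degree less than $M$. If $p\in\mathcal F_j$, then (10) shows that learner $j$ is $(64\log|\mathbb F|/m,\,32)$-robust. This learner itself repeats a comparison with probability at most $1/m$.

Now run a procedure without repeats under $p\equiv1/2$. Some block $j^\star$ receives at most $m/M$ queries in expectation. By Markov's inequality, it receives fewer than $M$ queries with probability at least $3/4$.

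Draw $h$ uniformly, and let $p$ be the corresponding member of $\mathcal F_{j^\star}$. The signs $\chi(h(z))$ are uniform and $M$-wise independent. Any transcript with fewer than $M$ queries in block $j^\star$ therefore has the same probability as under $p\equiv1/2$. Given such a transcript, the sign at each unqueried comparison of that block is still uniform.

The unqueried comparisons of the block have mass at least $1/(2M)$, and each has conditional squared error at least $1/16$. The average risk is thus at least $3/(128M)\ge c/\sqrt m$. ∎
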